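\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tmat}{{\cal T}_{\mathrm{mat}}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}

\title{A Low-Rank View: Solving Single Layer Attention Regression\\ in Input Sparsity Time, Down to a Sharp Regularization Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
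\maketitle

\begin{abstract}
Fitting an attention layer to given outputs is a basic optimization task behind large language models. We study the regularized objective
\[
L(X,Y)=\tfrac12\|D(X)^{-1}\exp(A_1XA_2^\top)A_3Y-B\|_F^2+\tfrac12\|WA_1XA_2^\top\|_F^2+\tfrac12\|WA_3Y\|_F^2 .
\]
Here $A_1,A_2,A_3,B\in\R^{n\times d}$ are given, $D(X)$ normalizes the rows, $W$ is diagonal with entries at least $w$, and $X,Y\in\R^{d\times d}$ are unknown. Gao, Song, Wang and Yin minimize $L$ in time $\wt O((\Tmat(n,d,n)+\Tmat(n,d,d)+d^{2\omega})\log(1/\epsilon))$, which is at least $n^2$. Their analysis assumes bounded inputs, a starting point close to the solution, and $w=\Omega(\sqrt n)$.

We compute the global minimizer to any inverse-polynomial accuracy in time $\wt O(\sN+d^\omega)$, where $\sN=O(nd)$ is the number of nonzero input entries. Up to logarithmic factors, this is the cost of one linear regression. The result holds for every $d\le n$ and arbitrary $A_1,A_2,A_3$, and needs no starting point. It requires only $w\ge(2+\eta)\Delta/\ln n$ and $w^2\ge\eta\Delta$ for a constant $\eta>0$, where $\Delta\ge1$ bounds the norms and pairwise distances of the rows of $B$. The constant $2$ is sharp: with $2-\eta$ in place of $2+\eta$, the problem is NP-hard.
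\end{abstract}

\section{Introduction}

Large language models (LLMs) are built from attention layers \cite{vsp17}. A layer scores every query token against every key token, turns each row of scores into a probability vector, and uses these probabilities to average the value vectors. For a sequence of $n$ tokens there are $n^2$ scores, and standard training methods recompute all of them at every step.

Gao, Song, Wang and Yin \cite{gswy} studied the training of one such layer as a regression problem in which both the query-key matrix $X$ and the value matrix $Y$ are learned. With their regularizer \cite[Section 4.6]{gswy}, and after rescaling $W$ by $\sqrt2$, the problem is as follows.

\begin{definition}[Regularized attention optimization]\label{def:attention}
Given $A_1,A_2,A_3,B\in\R^{n\times d}$ with $d\le n$ and a positive diagonal matrix $W\in\R^{n\times n}$, minimize
\[
L(X,Y):=\tfrac12\|D(X)^{-1}\exp(A_1XA_2^\top)A_3Y-B\|_F^2+\tfrac12\|WA_1XA_2^\top\|_F^2+\tfrac12\|WA_3Y\|_F^2
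\]
over $X,Y\in\R^{d\times d}$. Here $\exp$ acts entrywise and $D(X):=\diag(\exp(A_1XA_2^\top)\one_n)$. A pair $(X,Y)$ is an \emph{$\epsilon$-solution} if some global minimizer $(X^*,Y^*)$ satisfies
\[
\|A_1(X-X^*)A_2^\top\|_F^2+\|A_3(Y-Y^*)\|_F^2\le\epsilon^2 .
\]
\end{definition}

Write $\Tmat(a,b,c)$ for the cost of an $a\times b$ by $b\times c$ matrix product, with $\Tmat(d,d,d)=d^\omega$. The main theorem of \cite{gswy} is an approximate Newton method with running time
\[
\wt O\big((\Tmat(n,d,n)+\Tmat(n,d,d)+d^{2\omega})\log(1/\epsilon)\big).
\]
Its analysis needs norm bounds on the inputs and iterates, a good initial point, and weights $W_{i,i}\ge10\sqrt n$. Later work made a single gradient evaluation subquadratic when $d=O(\log n)$ and the entries are small \cite{as24}, or when $d$ is constant \cite{ghs25}. When $d$ is a power of $n$, evaluating attention at given weights conditionally requires $\Tmat(n,d,n)^{1-o(1)}$ time \cite{ghs25}. However, a solver does not have to evaluate the layer at arbitrary weights. This leaves the following question.
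\begin{center}
\emph{Can attention regression be solved as fast as linear regression,\\ and how much regularization does that take?}
\end{center}

We answer it in terms of one condition, which does not involve $A_1,A_2,A_3$.

\begin{definition}[$\eta$-regularized instance]\label{def:reg}
Let $b_1,\dots,b_n$ be the rows of $B$, and put
\[
w:=\min_i W_{i,i},\qquad \Delta:=\max\big\{1,\ \max_i\|b_i\|_2,\ \max_{i,j}\|b_i-b_j\|_2\big\}.
\]
For $\eta\in(0,1)$, the instance is \emph{$\eta$-regularized} if
\[
w\ge(2+\eta)\frac{\Delta}{\ln n}\qquad\text{and}\qquad w^2\ge\eta\Delta .
\]
\end{definition}

The first inequality implies the second when $\Delta\ge\ln^2n$. If the rows of $B$ have bounded norm, any constant $w>0$ is enough for large $n$. The assumptions of \cite{gswy} imply this condition (Section~\ref{sub:regularization}). Let $\sN:=n+\nnz(A_1)+\nnz(A_2)+\nnz(A_3)+\nnz(B)$.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:main_informal}
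Fix $\eta\in(0,1)$ and $c\ge1$. Given an $\eta$-regularized instance and $\epsilon=n^{-c}$, Algorithm~\ref{alg:main} finds an $\epsilon$-solution with probability $1-1/\poly(n)$ in time
\[
(\sN+d^2)\cdot(\log n)^{O(c)}+O(d^\omega\log n).
\]
A deterministic version has $O(\Tmat(n,d,d))$ in place of the last term. For arbitrary $\epsilon\in(0,1)$, an $\epsilon$-solution can be found deterministically in time $O(\Tmat(n,d,n)\cdot(1+\log(1/\epsilon)/\log n))$.
\end{theorem}

At inverse-polynomial accuracy, this removes both the $n^2$ and the $d^{2\omega}$ from the bound of \cite{gswy}. The last statement improves that bound for all smaller $\epsilon$ as well. Table~\ref{tab:compare} gives a comparison. The constant $2$ in the hypothesis cannot be lowered.

\begin{theorem}[Informal version of Theorem~\ref{thm:hard}]
Fix $\eta\in(0,1)$. If $2+\eta$ is replaced by $2-\eta$ in Definition~\ref{def:reg}, then it is NP-hard to approximate $\min L$ within some constant factor larger than $1$.
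\end{theorem}

\paragraph{Relationship with Linear Regression}
Algorithm~\ref{alg:main} amounts to polylogarithmically many least-squares solves with $A_1,A_2,A_3$ and matrix-vector products with $B$. Conversely, least squares reduces to our problem in $O(nd)$ time (Lemma~\ref{lem:ls}). A polynomial improvement of Theorem~\ref{thm:main_informal} on dense inputs would therefore improve the $\wt O(nd+d^\omega)$ bound for least squares.

\paragraph{Scope of the Results}
As in \cite{gswy}, the algorithms concern the regularized loss, and time means arithmetic operations on real numbers. We prove that the optimal attention matrix is close to uniform in the whole regime of Definition~\ref{def:reg}, and hence in the regime of \cite{gswy}. The algorithmic difficulty is to reach high accuracy. We do not know whether nearly linear time is possible with only polylogarithmic dependence on $1/\epsilon$, or whether the condition $w^2\ge\eta\Delta$ can be dropped.

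\paragraph{Roadmap}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:overview} outlines the proofs, and Section~\ref{sec:preli} fixes notation. Section~\ref{sec:gradient} turns stationarity into a fixed-point equation. Section~\ref{sec:locate} locates the global minimizer, and Section~\ref{sec:lipschitz} proves contraction near it. Section~\ref{sec:lowrank} expands the minimizer into low-rank terms. Section~\ref{sec:sketch} builds the linear solvers, Section~\ref{sec:analysis} proves the main theorem, and Section~\ref{sec:hard} proves the lower bounds.

\section{Related Work}\label{sec:related}

\paragraph{Attention Regression}
The closest work is \cite{gswy}. We take from it the problem, the gradient formulas, and the idea of letting the Hessian of the regularizer stand in for the true Hessian. Numbered references to it follow the arXiv version of September 2023. Other regression problems inspired by attention keep a single softmax row \cite{dls23} or fix the kernel matrix \cite{syz24}.

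\paragraph{Fast Attention Computation}
Alman and Song replace $\exp$ by a polynomial to obtain a low-rank attention matrix. For $d=O(\log n)$ and entries $o(\sqrt{\log n})$, this gives the output \cite{as23} and the gradient \cite{as24} in $n^{1+o(1)}$ time. We borrow the polynomial replacement, and the factorization of Hadamard products used in \cite{as24}. In those works the rank grows with $d$. We apply the polynomial to a rank-one matrix, and our ranks do not depend on $d$. For constant $d$, Gupta, Huang, Saha, Xu and Ye \cite{ghs25} obtain $\wt O(n^{2-1/d})$ time with large entries, and Huang and Chen \cite{hc26} match the best known bounds for maximum inner product. These results evaluate a layer or its gradient and do not find a minimizer.

\paragraph{Convergence and Structure}
Global convergence of attention training is known under overparameterization \cite{wlcc23}, and for Gaussian data from a planted linear model by preconditioned descent \cite{gsb26}. Our inputs are worst case. Weight decay on separate query and key factors is known to favor low rank, through the nuclear norm \cite{kao24}. In our setting the penalty acts on the product, and low rank arises because uniform attention has rank one. Our hard instances use an attention sink, a phenomenon described in \cite{xtc24}. A competition between a squared-logarithm cost and a gain in fit, similar to the one behind our threshold, appears in the Bayesian model of \cite{lfl26}.

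\paragraph{Sketching}
Our linear solvers follow the standard sketch-and-precondition method \cite{rt08,cw13}, with sparse subspace embeddings \cite{nn13,c16}. We claim no novelty for them.

\section{Technique Overview}\label{sec:overview}

We work with the scores $S=A_1XA_2^\top$ and the values $V=A_3Y$.

\subsection{Analysis}

\paragraph{Where the threshold comes from}
A row of $S$ with norm about $\frac12\ln n$ or more pays about $\frac18w^2\ln^2n$ to the regularizer. We show that it saves at most $\frac12\Delta^2$, even after the other rows are refitted. These two quantities are equal at $w=2\Delta/\ln n$. A row of smaller norm changes its attention vector by much less than $n^{-1/2}$, and the regularizer absorbs the nonlinear part of that change. Above the threshold, this places every global minimizer within constant distance of $(0,V_0)$, where $V_0$ is the best value matrix for uniform attention.

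\paragraph{Contraction}
On any complex ball of constant radius around $(0,V_0)$, a preconditioned gradient step $\Phi$ varies by only $O(n^{-1/2})$. Cauchy's estimate then shows that $\Phi$ is $O(n^{-1/2})$-Lipschitz. No Hessian has to be computed.

\subsection{Algorithm}

\paragraph{A rank-one start}
Both matrices in $(S_0,V_0):=\Phi(0,V_0)$ have rank at most one. Hence $\exp(S_0)$ is very close to a matrix of rank $\ell=O(\log(n/\epsilon))$.

\paragraph{Low-rank corrections}
Each further application of $\Phi$ would raise the rank to a power. To avoid this, we insert a parameter $z$ into the fixed-point equation and expand the solution as a power series in $z$. The $t$-th coefficient has norm at most $n^{-t/3}$. The classical method of majorants, applied to the number of rank-one terms, shows that it has rank $\ell^{O(t)}$. Accuracy $n^{-c}$ thus needs $O(c)$ coefficients, each of polylogarithmic rank. We compute them in factored form and never write down an $n\times n$ matrix.

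\subsection{Hardness}

Just below the threshold, a row gains slightly by giving one key a score just above $\frac12\ln n$. Every score far from both this value and $0$ is a net loss. Beating uniform attention therefore means finding a nonzero vector in the column space of $A_1$ that is close to a $0/1$ vector. This encodes a gap version of 1-in-3-SAT.

\section{Preliminary}\label{sec:preli}

\begin{table}[!ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Work & Output & Main assumptions & Time\\ \hline
\cite{gswy} & minimizer & norm bounds, warm start, $w\ge10\sqrt n$ & $\wt O(\Tmat(n,d,n)+d^{2\omega})$\\ \hline
\cite{as24} & one gradient & $d=O(\log n)$, small entries & $n^{1+o(1)}$\\ \hline
\cite{ghs25} & one gradient & $d=O(1)$ & $\wt O(n^{2-1/d})$\\ \hline
Theorem~\ref{thm:main} & global minimizer & Definition~\ref{def:reg} & $\wt O(\sN+d^\omega)$\\ \hline
\end{tabular}
\caption{Running times for $\epsilon=1/\poly(n)$ and $d\le n$.}\label{tab:compare}
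\end{table}

Section~\ref{sub:facts} collects basic facts, Section~\ref{sub:defs} restates the problem in terms of $S$ and $V$, and Section~\ref{sub:regularization} compares the hypotheses.

\paragraph{Notation}
Let $\one$ be the all-ones vector in $\R^n$, let $J:=\one\one^\top/n$, and let $\mathbf e_1$ be the first standard basis vector. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the spectral norm, and $\dagger$ for the pseudoinverse. Transposes of complex matrices are taken without conjugation. Rows are written as lower-case column vectors, so $s_i$ is the $i$-th row of $S$. The average row of $V$ is $\ov V:=V^\top\one/n$. For a pair $u=(S,V)$ we put $\|u\|_F^2:=\|S\|_F^2+\|V\|_F^2$. The coefficient of $z^t$ in a power series $a$ is $[z^t]a$. The softmax of a vector is $f(s):=\exp(s)/(\one^\top\exp(s))$, and $f(S)$ applies it to each row of $S$.

In Sections~\ref{sec:gradient}--\ref{sec:analysis}, the instance is $\eta$-regularized and $n$ is sufficiently large in terms of $\eta$. Constants in $O(\cdot)$ may depend on $\eta$. When a constant radius $\rho$ is present, these constants and the lower bound on $n$ may also depend on $\rho$.

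\subsection{Basic Facts}\label{sub:facts}

\begin{fact}[Cauchy's estimates]\label{fac:cauchy}
Let $g$ be a holomorphic map between finite-dimensional complex Euclidean spaces.
\begin{itemize}
\item {\bf Part 1.} If $g$ is defined near a closed ball of radius $\rho+1$ and has norm at most $M$ on it, then $g$ is $M$-Lipschitz on the concentric ball of radius $\rho$.
\item {\bf Part 2.} If $g$ is defined near the disc $|z|\le r$ and has norm at most $M$ on it, then $[z^t]g$ has norm at most $Mr^{-t}$.
\end{itemize}
\end{fact}

\begin{fact}\label{fac:softmax}
If $s\in\mathbb C^n$ and $\exp(\|s\|_2)\le\sqrt n/2$, then $|\one^\top\exp(s)|\ge n/2$ and
\[
\|f(s)-\one/n\|_2\le\tfrac2n\big(\|s\|_2+\exp(\|s\|_2)\|s\|_2^2\big).
\]
\end{fact}
\begin{proof}
Let $a:=\exp(s)-\one$. Since $\|s^{\circ k}\|_2\le\|s\|_2^k$ for $k\ge1$, we have $\|a\|_2\le\exp(\|s\|_2)-1$. Hence $|\one^\top a|\le n/2$. Now use $f(s)-\one/n=(I-J)a/(n+\one^\top a)$ and $\exp(t)-1\le t+t^2\exp(t)$ for $t\ge0$.
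\end{proof}

\begin{fact}\label{fac:pinv}
The pseudoinverse of a symmetric $H\in\R^{d\times d}$ can be computed in $O(d^\omega)$ time.
\end{fact}
\begin{proof}
A maximal independent set of columns of $H$ can be found in $O(d^\omega)$ time \cite{imh82}. If $C$ consists of these columns, then $H^\dagger=C(C^\top HC)^{-1}C^\top$.
\end{proof}

We also use the standard fact that permuting the arguments of $\Tmat$ changes it by at most a constant factor.

\subsection{General Definitions}\label{sub:defs}

\begin{definition}\label{def:F}
Let $\cU:=\{(A_1XA_2^\top,A_3Y):X,Y\in\R^{d\times d}\}$. For $S\in\R^{n\times n}$ and $V\in\R^{n\times d}$, define
\begin{align*}
F(S,V)&:=\tfrac12\|f(S)V-B\|_F^2+\tfrac12\|WS\|_F^2+\tfrac12\|WV\|_F^2,\\
Q(S,V)&:=\tfrac12\|JV-B\|_F^2+\tfrac12\|WS\|_F^2+\tfrac12\|WV\|_F^2 .
\end{align*}
\end{definition}

Minimizing $L$ is the same as minimizing $F$ on the subspace $\cU$. A minimizer exists because $F(u)\ge\frac12w^2\|u\|_F^2$.

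\begin{definition}\label{def:M}
Let $\Lambda_1:=W^2$, $\Lambda_2:=I$ and $\Lambda_3:=W^2+J$. For $k=1,2,3$, define
\[
H_k:=A_k^\top\Lambda_kA_k,\qquad M_k:=A_kH_k^\dagger A_k^\top .
\]
Finally, let $V_0:=M_3JB$.
\end{definition}

The matrix $\Lambda_k^{1/2}M_k\Lambda_k^{1/2}$ is the orthogonal projection onto the column space of $\Lambda_k^{1/2}A_k$. Therefore
\begin{equation}\label{eq:M}
M_k\Lambda_kA_k=A_k,\qquad \|M_1\|,\|M_3\|\le w^{-2},\qquad\|M_2\|\le1 .
\end{equation}

\subsection{Regularization}\label{sub:regularization}

The analysis of \cite{gswy} has a parameter $R\ge4$ with $\|A_k\|\le R$ and $|B_{i,j}|\le R$, so $\Delta\le2R\sqrt d$. It also has a strong convexity parameter $l$. Lemma 9.1 there requires $w\ge3000R^8$, and Lemma 10.1 requires $w^2\ge100n+l/\sigma_{\min}(A_3)^2$. Lemma 6.1, applied with the bound of Section 12.9, requires $l\ge10ndR^2$. The last two conditions give $w^2\ge10nd\ge d^2$. Together with the first, this yields $w^2\ge3000dR^8\ge\Delta^2$. So $w\ge\Delta\ge1$, and every such instance with $\ln n\ge3$ is $\frac12$-regularized.

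\section{Gradient}\label{sec:gradient}

Section~\ref{sub:grad} records the gradient, and Section~\ref{sub:fixed} derives the fixed-point equation.

\subsection{Gradient in Matrix View}\label{sub:grad}

The following is the computation of \cite[Section 5]{gswy}, in the variables $S$ and $V$.

\begin{lemma}\label{lem:gradient}
Let $P:=f(S)$, $E:=P-J$ and $C:=PV-B$. Let $G=(G_S,G_V)$ be the gradient of $F-Q$ at $(S,V)$. Then:
\begin{itemize}
\item {\bf Part 1.} Row $i$ of $G_S$ is $(\diag(p_i)-p_ip_i^\top)Vc_i$. Equivalently,
\[
G_S=P\circ(CV^\top)-\diag\big((P\circ(CV^\top))\one\big)P .
\]
\item {\bf Part 2.} $G_V=P^\top C-JV+JB=E^\top C+JEV$.
\item {\bf Part 3.} $G_S(0,V)=\frac1n(JV-B)V^\top(I-J)$ and $G_V(0,V)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $F-Q=\frac12\sum_i\|V^\top p_i-b_i\|_2^2-\frac12\|JV-B\|_F^2$. The Jacobian of $s_i\mapsto p_i$ is $\diag(p_i)-p_ip_i^\top$, which gives Part 1. Differentiating in $V$ gives the first formula of Part 2. The second follows from $JC=JV+JEV-JB$. Part 3 is the case $P=J$.
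\end{proof}

These formulas also define $G$ for complex $S$ and $V$. It is holomorphic wherever the softmax denominators are nonzero.

\subsection{A Fixed-Point Equation}\label{sub:fixed}

\begin{lemma}\label{lem:fixed}
Define
\[
\Phi(u):=\big(-M_1G_S(u)M_2,\ V_0-M_3G_V(u)\big).
\]
Every minimizer $u$ of $F$ on $\cU$ satisfies $u=\Phi(u)$. The minimizer of $Q$ on $\cU$ is $(0,V_0)$.
\end{lemma}
\begin{proof}
At a minimizer $u=(S,V)$, the derivatives in $X$ and $Y$ vanish:
\[
A_1^\top(W^2S+G_S)A_2=0,\qquad A_3^\top(\Lambda_3V-JB+G_V)=0 .
\]
Hence $M_1(W^2S+G_S)M_2=0$ and $M_3(\Lambda_3V-JB+G_V)=0$. By Eq.~\eqref{eq:M}, $M_1W^2SM_2=S$ and $M_3\Lambda_3V=V$. This proves the first claim. The same calculation without $G$ proves the second.
\end{proof}

\section{Locating the Global Minimizer}\label{sec:locate}

Section~\ref{sub:uniform} studies uniform attention with some rows left out of the loss. Section~\ref{sub:locate} compares a global minimizer with such a fit.

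\subsection{A Helpful Lemma}\label{sub:uniform}

\begin{lemma}\label{lem:uniform}
Suppose that
\begin{itemize}
\item $\Omega\subseteq[n]$ and $Q_\Omega(V):=\frac12\sum_{i\notin\Omega}\|\ov V-b_i\|_2^2+\frac12\|WV\|_F^2$;
\item $V_\Omega$ minimizes $Q_\Omega$ over the matrices $A_3Y$, so that $V_\emptyset=V_0$;
\item $c_i^\Omega:=\ov{V_\Omega}-b_i$ for each $i\in[n]$.
\end{itemize}
Then $\|c_i^\Omega\|_2\le\Delta$ for all $i\in[n]$, and $\|V_\Omega\|_F\le\sqrt n/\eta$.
\end{lemma}
\begin{proof}
Let $M:=A_3(A_3^\top W^2A_3)^\dagger A_3^\top$. As in Eq.~\eqref{eq:M}, $MW^2A_3=A_3$ and $0\preceq M\preceq w^{-2}I$. Stationarity of $V_\Omega$ gives
\begin{equation}\label{eq:VOmega}
V_\Omega=-\frac1nM\one\sum_{i\notin\Omega}(c_i^\Omega)^\top .
\end{equation}
Put $a:=\one^\top M\one/n^2\ge0$. Averaging the rows gives $\ov{V_\Omega}=a\sum_{i\notin\Omega}(b_i-\ov{V_\Omega})$, that is,
\[
\ov{V_\Omega}=\frac{a}{1+a(n-|\Omega|)}\sum_{i\notin\Omega}b_i .
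\]
This point lies in the convex hull of $0,b_1,\dots,b_n$, whose diameter is at most $\Delta$. So $\|c_i^\Omega\|_2\le\Delta$ for every $i$. Eq.~\eqref{eq:VOmega} now gives $\|V_\Omega\|_F\le\sqrt n\Delta/w^2\le\sqrt n/\eta$.
\end{proof}

\subsection{Main Result}\label{sub:locate}

Let $\cB(\rho)$ be the set of complex pairs $u=(S,V)$ with $\|u-(0,V_0)\|_F\le\rho$.

\begin{lemma}\label{lem:locate}
There is a constant $\rho_0=\rho_0(\eta)$ such that every minimizer of $F$ on $\cU$ lies in $\cB(\rho_0)$.
\end{lemma}
\begin{proof}
Let $(S,V)$ be a minimizer. Put
\[
h:=\frac{\ln n}{2+\eta/2},\qquad\theta:=\Big(\frac{2+\eta/2}{2+\eta}\Big)^2<1,\qquad\kappa:=\frac12-\frac1{2+\eta/2}>0 .
\]
Then $\exp(h)=n^{1/2-\kappa}$, and Definition~\ref{def:reg} gives $\Delta^2\le\theta w^2h^2$. Let
\[
\Omega:=\{i:\|s_i\|_2>h\},\qquad Z:=V-V_\Omega,\qquad e_i:=f(s_i)-\one/n .
\]

{\bf Upper bound on the loss.} We have
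\begin{equation}\label{eq:upper}
F(S,V)\le F(0,V_\Omega)\le Q_\Omega(V_\Omega)+\tfrac12|\Omega|\Delta^2\le Q_\Omega(V_\Omega)+\tfrac12\theta w^2\|S\|_F^2 .
\end{equation}
The first step uses optimality, the second uses Lemma~\ref{lem:uniform}, and the third uses $|\Omega|h^2\le\|S\|_F^2$.

{\bf Lower bound on the loss.} Row $i$ of $f(S)V-B$ is $c_i^\Omega+\ov Z+V^\top e_i$. Therefore
\begin{align}
F(S,V)\ge{}&\sum_{i\notin\Omega}\Big(\tfrac12\|c_i^\Omega\|_2^2+\langle c_i^\Omega,\ov Z+V^\top e_i\rangle\Big)\notag\\
&+\tfrac12\|WV_\Omega\|_F^2+\langle W^2V_\Omega,Z\rangle+\tfrac12\|WZ\|_F^2+\tfrac12\|WS\|_F^2\notag\\
\ge{}&Q_\Omega(V_\Omega)-\Delta\|V\|_F\sum_{i\notin\Omega}\|e_i\|_2+\tfrac12w^2\big(\|S\|_F^2+\|Z\|_F^2\big).\label{eq:lower}
\end{align}
The first step drops the residuals in $\Omega$ and uses $\frac12\|x+y\|_2^2\ge\frac12\|x\|_2^2+\langle x,y\rangle$. The second uses Lemma~\ref{lem:uniform} and the identity $\sum_{i\notin\Omega}\langle c_i^\Omega,\ov Z\rangle+\langle W^2V_\Omega,Z\rangle=0$, which is stationarity of $V_\Omega$ in the direction $Z$.

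{\bf Combining the bounds.} Fact~\ref{fac:softmax} applies to every row outside $\Omega$. With Cauchy--Schwarz, it gives
\[
\sum_{i\notin\Omega}\|e_i\|_2\le\frac2{\sqrt n}\big(\|S\|_F+n^{-\kappa}\|S\|_F^2\big).
\]
Let $\mu:=4\|V\|_F/(\eta\sqrt n)$. From Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} and $\Delta/w^2\le1/\eta$, we get
\[
(1-\theta)\|S\|_F^2+\|Z\|_F^2\le\mu\big(\|S\|_F+n^{-\kappa}\|S\|_F^2\big).
\]
Since $\frac12w^2\|V\|_F^2\le F(0,0)\le\frac12n\Delta^2$ and $\Delta/w\le\ln n$, we have $\mu=O(\ln n)$. So $\mu n^{-\kappa}\le(1-\theta)/2$ for large $n$, and $\frac{1-\theta}2\|S\|_F^2+\|Z\|_F^2\le\mu\|S\|_F$. It follows that
\[
\|S\|_F=O(\mu),\qquad\|Z\|_F=O(\mu).
\]
In particular $\|V\|_F\le\|V_\Omega\|_F+O(\ln n)=O(\sqrt n)$, so in fact $\mu=O(1)$. Thus $\|S\|_F$ and $\|Z\|_F$ are $O(1)$. For large $n$ this forces $\Omega=\emptyset$, and then $Z=V-V_0$.
\end{proof}

\section{Lipschitz Property}\label{sec:lipschitz}

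Section~\ref{sub:lipG} shows that $G$ is nearly constant on $\cB(\rho)$. Section~\ref{sub:lipPhi} deduces that $\Phi$ contracts, even with approximate linear solvers.

\subsection{Lipschitz Property of the Gradient}\label{sub:lipG}

\begin{lemma}\label{lem:lipG}
For every constant $\rho$, the map $G$ is holomorphic near $\cB(\rho)$. On $\cB(\rho)$ it has norm $O(\Delta)$ and is $O(\Delta/\sqrt n)$-Lipschitz.
\end{lemma}
\begin{proof}
By Fact~\ref{fac:softmax}, $G$ is holomorphic near $\cB(\rho+1)$. Take $(S,V)\in\cB(\rho+1)$, use the notation of Lemma~\ref{lem:gradient}, and put $C_0:=JV_0-B$. Fact~\ref{fac:softmax} gives $\|e_i\|_2=O(\|s_i\|_2/n)$. By Lemma~\ref{lem:uniform}, $\|V_0\|_F=O(\sqrt n)$ and the rows of $C_0$ have norm at most $\Delta$. Since $C-C_0=J(V-V_0)+EV$ and $\Delta\ge1$, we obtain
\[
\|E\|_F=O(1/n),\quad\|V\|_F=O(\sqrt n),\quad\|C-C_0\|_F=O(1),\quad\max_i\|c_i\|_2=O(\Delta).
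\]
Consequently $\|G_V\|_F\le\|E\|_F(\|C\|_F+\|V\|_F)=O(\Delta/\sqrt n)$.

To bound $G_S$, write
\[
\diag(p_i)-p_ip_i^\top=\tfrac1n(I-J)+\Big(\diag(e_i)-\tfrac1ne_i\one^\top-\tfrac1n\one e_i^\top-e_ie_i^\top\Big).
\]
The last bracket has spectral norm at most $4\|e_i\|_2$. Hence
\begin{align*}
\|G_S(S,V)-G_S(0,V_0)\|_F
&\le\tfrac1n\|CV^\top-C_0V_0^\top\|_F+4\|E\|_F\|V\|_F\max_i\|c_i\|_2\\
&\le\tfrac1n\big(\|C-C_0\|_F\|V\|_F+\|C_0\|_F\|V-V_0\|_F\big)+O(\Delta/\sqrt n)\\
&=O(\Delta/\sqrt n).
\end{align*}
The first step uses Parts 1 and 3 of Lemma~\ref{lem:gradient}, and the other two use the bounds above.

So $G-G(0,V_0)$ has norm $O(\Delta/\sqrt n)$ on $\cB(\rho+1)$, and Fact~\ref{fac:cauchy} gives the Lipschitz bound. Finally, $\|G(0,V_0)\|_F\le\frac1n\|C_0\|_F\|V_0\|_F=O(\Delta)$.
\end{proof}

\subsection{Lipschitz Property of the Update}\label{sub:lipPhi}

\begin{definition}[$\xi$-solvers]\label{def:solver}
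Symmetric matrices $N_1,N_2,N_3$ are \emph{$\xi$-solvers} if $(1-\xi)H_k^\dagger\preceq N_k\preceq H_k^\dagger$ for each $k$. Given such matrices, put $\wt M_k:=A_kN_kA_k^\top$, $\wt V_0:=\wt M_3JB$, and
\[
\wt\Phi(u):=\big(-\wt M_1G_S(u)\wt M_2,\ \wt V_0-\wt M_3G_V(u)\big).
\]
The choice $N_k=H_k^\dagger$ is always allowed and gives $\wt\Phi=\Phi$.
\end{definition}

\begin{lemma}\label{lem:contract}
Let $\rho$ be a constant, and let $N_1,N_2,N_3$ be $\xi$-solvers with $\xi\le1/n$. Then:
\begin{itemize}
\item {\bf Part 1.} $\wt\Phi$ is $O(n^{-1/2})$-Lipschitz on $\cB(\rho)$.
\item {\bf Part 2.} $\|\wt\Phi(u)-\Phi(u)\|_F=O(\xi\sqrt n)$ for all $u\in\cB(\rho)$.
\item {\bf Part 3.} The point $\wt u_0:=\wt\Phi(0,\wt V_0)$ has the form $(\wt S_0,\wt V_0)$, and both matrices have rank at most one. Moreover, $(0,\wt V_0)\in\cB(1)$ and $\wt u_0\in\cB(\rho_1)$ for a constant $\rho_1=\rho_1(\eta)$.
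\item {\bf Part 4.} $F$ has a unique minimizer $u^*$ on $\cU$.
\end{itemize}
\end{lemma}
\begin{proof}
Note that $\|\wt M_k\|\le\|M_k\|$ and $\|\wt M_k-M_k\|\le\xi\|M_k\|$.

{\bf Proof of Part 1.} By Eq.~\eqref{eq:M} and Lemma~\ref{lem:lipG}, the Lipschitz constant is $w^{-2}\cdot O(\Delta/\sqrt n)=O(n^{-1/2})$.

{\bf Proof of Part 2.} The terms containing $G$ differ by $O(\xi w^{-2}\Delta)=O(\xi)$. Also, $\|\wt V_0-V_0\|_F\le\xi w^{-2}\|B\|_F\le\xi\sqrt n/\eta$.

{\bf Proof of Part 3.} The last bound gives $(0,\wt V_0)\in\cB(1)$. Since $J$ has rank one, $\wt V_0$ has rank at most one. By Part 3 of Lemma~\ref{lem:gradient}, $\wt u_0=(\wt S_0,\wt V_0)$ with
\begin{equation}\label{eq:S0}
\wt S_0=-\tfrac1n\wt M_1(J\wt V_0-B)\wt V_0^\top(I-J)\wt M_2 .
\end{equation}
This matrix has rank at most one. Lemma~\ref{lem:lipG} with $\rho=1$ gives $\|\wt S_0\|_F=O(\Delta/w^2)=O(1)$.

{\bf Proof of Part 4.} By Lemmas~\ref{lem:fixed} and~\ref{lem:locate}, all minimizers are fixed points of $\Phi$ in $\cB(\rho_0)$. By Part 1 there is at most one such point.
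\end{proof}

\section{A Low-Rank Expansion of the Minimizer}\label{sec:lowrank}

Section~\ref{sub:series} constructs a series for $u^*$ that converges quickly. Section~\ref{sub:factored} computes its terms in factored form. Given $\epsilon\in(0,1)$, we set
\begin{equation}\label{eq:params}
\xi:=\epsilon/n,\qquad\ell:=\lceil\log_2(2n/\xi)\rceil,\qquad T:=\lceil3\ln(n/\epsilon)/\ln n\rceil,
\end{equation}
and we fix $\xi$-solvers.

\subsection{The Power Series}\label{sub:series}

\begin{lemma}\label{lem:taylor}
Let $K:=\sum_{k=0}^{\ell-1}\wt S_0^{\circ k}/k!$, where $\wt S_0^{\circ0}=\one\one^\top$. Then $K$ is a sum of $\ell$ outer products, and $K=\exp(\wt S_0+\Xi)$ for a real matrix $\Xi$ with $\|\Xi\|_F\le\xi$.
\end{lemma}
\begin{proof}
If $\wt S_0=xy^\top$, then $\wt S_0^{\circ k}=x^{\circ k}(y^{\circ k})^\top$. The entries of $\wt S_0$ lie in $[-\rho_1,\rho_1]$. On this interval the Taylor polynomial has relative error at most $\exp(2\rho_1)\rho_1^\ell/\ell!\le2^{-\ell}\le\xi/(2n)$, because $\ell\ge\log_2n$ is large. Taking logarithms gives $|\Xi_{i,j}|\le\xi/n$.
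\end{proof}

The algorithm uses only $K$. The matrix $\Xi$ lets us analyze the Taylor error as a small shift of the scores.

\begin{lemma}\label{lem:series}
Define
\begin{itemize}
\item $\Psi(\delta):=\wt\Phi\big(\wt u_0+(\Xi,0)+\delta\big)-\wt u_0$;
\item $\delta_{t+1}:=[z^t]\,\Psi\big(\sum_{k=1}^t\delta_kz^k\big)$ for $t=0,1,2,\dots$
\end{itemize}
Then:
\begin{itemize}
\item {\bf Part 1.} $\|\delta_t\|_F\le n^{-t/3}$ for all $t\ge1$.
\item {\bf Part 2.} $\|\wt u_0+\delta_1+\dots+\delta_T-u^*\|_F\le\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:contract} with $\rho:=\max\{\rho_0,\rho_1+2\}$.

{\bf Proof of Part 1.} If $\|\delta\|_F\le1$, then $\Psi(\delta)$ is the difference of the values of $\wt\Phi$ at $\wt u_0+(\Xi,0)+\delta$ and at $(0,\wt V_0)$. Both points lie in $\cB(\rho)$. So on the complex unit ball, $\Psi$ has norm $O(n^{-1/2})$ and is $O(n^{-1/2})$-Lipschitz.

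For every complex $z$ with $|z|<2n^{1/3}$, the map $z\Psi$ is therefore a $\frac12$-contraction of the unit ball into itself. Its iterates from $0$ are holomorphic in $z$ and converge uniformly. Their limit $\delta(z)$ is holomorphic and satisfies
\[
\delta(z)=z\Psi(\delta(z)),\qquad\|\delta(z)\|_F\le1,\qquad\delta(0)=0 .
\]
The coefficient $[z^t]\Psi(\delta(z))$ depends only on the coefficients of $\delta(z)$ of degree at most $t$. By induction, $[z^t]\delta(z)=\delta_t$. Fact~\ref{fac:cauchy} with $r=n^{1/3}$ finishes the proof.

{\bf Proof of Part 2.} The point $\wh u:=\wt u_0+\delta(1)$ satisfies $\wh u=\wt\Phi(\wh u+(\Xi,0))$. Hence
\begin{align*}
\|\wh u-u^*\|_F&\le\|\wt\Phi(\wh u+(\Xi,0))-\wt\Phi(u^*)\|_F+\|\wt\Phi(u^*)-\Phi(u^*)\|_F\\
&\le\tfrac12\big(\|\wh u-u^*\|_F+\xi\big)+O(\xi\sqrt n).
\end{align*}
The first step uses $u^*=\Phi(u^*)$, and the second uses Parts 1 and 2 of Lemma~\ref{lem:contract}. Thus $\|\wh u-u^*\|_F=O(\epsilon/\sqrt n)$. The omitted terms have total norm at most $\sum_{t>T}n^{-t/3}\le\epsilon/n$. For large $n$ the two errors add up to at most $\epsilon$.
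\end{proof}

\subsection{Computing the Series in Factored Form}\label{sub:factored}

A \emph{list} for a matrix is an expression of it as a sum of outer products $xy^\top$, stored as pairs of vectors. Its \emph{length} is the number of terms. Let $R(z)$ be a matrix power series and let $a(z)$ be a scalar power series. We write $R\lhd a$ if, for each $t$, we hold a list for $[z^t]R$ of length at most $[z^t]a$.

\begin{fact}\label{fac:lists}
If $R\lhd a$ and $R'\lhd a'$, then the following lists can be formed term by term.
\begin{itemize}
\item $R+R'\lhd a+a'$.
\item $R\circ R'\lhd aa'$ and $RR'\lhd aa'$.
\item $R^\top\lhd a$, $MR\lhd a$ and $RM\lhd a$, for any matrix $M$ that does not depend on $z$.
\item $\diag(x(z))R\lhd a/(1-z)$, for any vector power series $x(z)$.
\item $\exp(R)\lhd1/(1-a)$, provided that $a(0)=0$.
\end{itemize}
\end{fact}
\begin{proof}
Sums concatenate lists. For products, use
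\[
(xy^\top)\circ(x'y'^\top)=(x\circ x')(y\circ y')^\top,\qquad(xy^\top)(x'y'^\top)=(y^\top x')\,xy'^\top .
\]
A fixed matrix acts on one vector of each term. The fourth rule follows because $[z^t](\diag(x)R)=\sum_{j\le t}\diag([z^{t-j}]x)\,[z^j]R$. The last follows from $\exp(R)=\sum_{k\ge0}R^{\circ k}/k!$.
\end{proof}

\begin{lemma}\label{lem:factored}
Suppose that each $N_k$ can be applied to a vector in time $\mathcal T_{\mathrm{sol}}$. Then in time $\ell^{O(T)}\cdot(\sN+d^2+\mathcal T_{\mathrm{sol}})$ we can compute $X,Y\in\R^{d\times d}$, both of rank $\ell^{O(T)}$, such that
\[
(A_1XA_2^\top,A_3Y)=\wt u_0+\delta_1+\dots+\delta_T .
\]
\end{lemma}
\begin{proof}
Lists of length one for $\wt V_0=(\wt M_3\one)\ov B^\top$ and for $\wt S_0$ take $O(1)$ matrix-vector products, by Eq.~\eqref{eq:S0}. They give a list of length $\ell$ for $K$.

{\bf One round.} Let $0\le t<T$, and suppose we hold lists for $\delta_1,\dots,\delta_t$. Let $r_k$ be the total length of the two lists for $\delta_k$. Put
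\[
(\delta_S,\delta_V):=\sum_{k=1}^t\delta_kz^k,\qquad r_{\le t}:=\sum_{k=1}^tr_kz^k,\qquad g_t:=\frac1{(1-z)(1-r_{\le t})}.
\]
Coefficientwise, $g_t$ dominates both $1+r_{\le t}$ and $1/(1-z)$, and $g_t^{j+1}$ dominates $g_t^j$. By Lemmas~\ref{lem:gradient} and~\ref{lem:taylor}, the following steps evaluate $\Psi(\delta_S,\delta_V)$. We carry them out modulo $z^{t+1}$. The bounds on the right come from Fact~\ref{fac:lists}.
\begin{equation}\label{eq:steps}
\begin{aligned}
U&=K\circ\exp(\delta_S)&&\lhd\ \ell/(1-r_{\le t}),\\
P&=\diag(U\one)^{-1}U&&\lhd\ \ell g_t,\\
V&=\wt V_0+\delta_V&&\lhd\ g_t,\\
CV^\top&=(PV)V^\top-BV^\top&&\lhd\ 2\ell g_t^3,\\
R&=P\circ(CV^\top)&&\lhd\ 2\ell^2g_t^4,\\
G_S&=R-\diag(R\one)P&&\lhd\ 3\ell^2g_t^4,\\
G_V&=P^\top(PV)-P^\top B-JV+JB&&\lhd\ 4\ell^2g_t^4,\\
\Psi&=\big(-\wt M_1G_S\wt M_2-\wt S_0,\ -\wt M_3G_V\big)&&\lhd\ 8\ell^2g_t^4 .
\end{aligned}
\end{equation}
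The last line counts both components together. The entries of $U\one$ are invertible power series, because their constant terms are the entries of $K\one$, which are positive. The matrices $B$ and $C$ may have high rank, but we never form a list for either.

{\bf Length of the lists.} For $k\le t$, Eq.~\eqref{eq:steps} gives $r_{k+1}\le8\ell^2[z^k]g_k^4\le8\ell^2[z^k]g_t^4$. So $8\ell^2zg_t^4$ dominates $r_{\le t+1}$ coefficientwise. Let $z_0:=(64\ell)^{-2}$. We claim that $r_{\le t}(z_0)\le\frac12$ for all $t$. This is clear for $t=0$. If it holds for $t$, then $g_t(z_0)\le4$, and
\[
r_{\le t+1}(z_0)\le8\ell^2z_0\cdot4^4=\tfrac12 .
\]
Every series formed in round $t$, including $PV$ and the powers $\delta_S^{\circ k}$, satisfies the bound $\lhd\,8\ell^2g_t^4$. Since only coefficients of degree at most $t<T$ are kept, every list has length at most
\[
8\ell^2g_t(z_0)^4z_0^{-t}\le z_0^{-T}=(64\ell)^{2T}.
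\]

{\bf Running time.} The $T$ rounds form $O(T^3)$ lists in all. Each term costs $O(n)$ operations, plus $O(1)$ products of a vector with $B$, $B^\top$, $A_k$, $A_k^\top$ or $N_k$. Row sums cost $O(n)$ per term. Inverting the entries of $U\one$ costs $O(nT^2)$ per round.

{\bf Output.} Every term in the first component of $\wt u_0$ or of some $\delta_t$ has the form
\[
\wt M_1xy^\top\wt M_2=A_1\,(N_1A_1^\top x)(N_2A_2^\top y)^\top A_2^\top .
\]
Let $X$ be the sum of the matrices $(N_1A_1^\top x)(N_2A_2^\top y)^\top$ over these terms. Every term in the second component has the form $A_3(N_3A_3^\top x)y^\top$, and $Y$ is the sum of the matrices $(N_3A_3^\top x)y^\top$. Forming the two sums costs $O(d^2)$ per term.
\end{proof}

\begin{algorithm}[!ht]
\caption{Attention regression by low-rank expansion}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{LowRankTraining}{$A_1,A_2,A_3,B,W,\epsilon$} \Comment{Theorem~\ref{thm:main}}
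\State Set $\xi,\ell,T$ by Eq.~\eqref{eq:params}
\State Build $\xi$-solvers $N_1,N_2,N_3$ \Comment{Lemma~\ref{lem:solver}}
\State Form lists for $\wt V_0$, $\wt S_0$ and $K$ \Comment{Eq.~\eqref{eq:S0}, Lemma~\ref{lem:taylor}}
\For{$t=0\to T-1$}
\State Evaluate $\Psi(\sum_{k=1}^t\delta_kz^k)$ modulo $z^{t+1}$, using lists \Comment{Eq.~\eqref{eq:steps}}
\State $\delta_{t+1}\gets$ the coefficient of $z^t$
\EndFor
\State \Return $X,Y$ with $(A_1XA_2^\top,A_3Y)=\wt u_0+\sum_{t=1}^T\delta_t$ \Comment{Lemma~\ref{lem:factored}}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Generating the Solvers via Sketching}\label{sec:sketch}

We use one known result on sparse subspace embeddings.

\begin{lemma}[\cite{c16}, improving \cite{nn13}]\label{lem:ose}
Let $p\in(0,1/2)$. There is a random matrix $\Pi$ with $O(d\log(d/p))$ rows and $O(\log(d/p))$ nonzero entries per column, placed and signed at random, with the following property. For each fixed matrix $A$ with $d$ columns, with probability at least $1-p$,
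\[
\tfrac23A^\top A\preceq(\Pi A)^\top(\Pi A)\preceq\tfrac43A^\top A .
\]
\end{lemma}

\begin{lemma}\label{lem:solver}
For $\xi\in(0,1/2)$, we can build $\xi$-solvers in either of two ways.
\begin{itemize}
\item {\bf Part 1.} Deterministically, in time $O(\Tmat(n,d,d))$, with $\mathcal T_{\mathrm{sol}}=O(d^2)$.
\item {\bf Part 2.} With probability $1-1/\poly(n)$, in time $O((\sN+d^\omega)\log n)$, with $\mathcal T_{\mathrm{sol}}=O((\sN+d^2)\log(1/\xi))$.
\end{itemize}
\end{lemma}
\begin{proof}
The matrices $H_1$ and $H_2$ are the Gram matrices of $WA_1$ and $A_2$. The matrix $H_3$ is the Gram matrix of $WA_3$ with the extra row $\one^\top A_3/\sqrt n$.

{\bf Proof of Part 1.} Form each $H_k$ and apply Fact~\ref{fac:pinv}.

{\bf Proof of Part 2.} Fix $H=H_k$. Apply Lemma~\ref{lem:ose} with $p=1/\poly(n)$, and multiply the sketched Gram matrix by $\frac32$. This gives $\wh H$ with $H\preceq\wh H\preceq2H$. Computing $\wh H$ and $\wh H^\dagger$ takes the stated time. Let $q:=\lceil\log_2(1/\xi)\rceil$ and
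\[
N_k:=\sum_{j=0}^{q-1}(I-\wh H^\dagger H)^j\wh H^\dagger .
\]
This matrix is symmetric and vanishes on the common kernel of $H$ and $\wh H$. On the range of $H$, the matrix $O:=H^{1/2}\wh H^\dagger H^{1/2}$ has eigenvalues in $[\frac12,1]$, and $H^{1/2}N_kH^{1/2}=I-(I-O)^q$. Hence $(1-\xi)H^\dagger\preceq N_k\preceq H^\dagger$. We do not form $N_k$. Applying it takes $O(q)$ products with $H$, each costing $O(\sN)$, and $O(q)$ products with $\wh H^\dagger$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}\label{sec:analysis}

\begin{theorem}[Main result]\label{thm:main}
Suppose that
\begin{itemize}
\item $\eta\in(0,1)$ is fixed, $n\ge n_0(\eta)$, and $d\le n$;
\item the instance $(A_1,A_2,A_3,B,W)$ is $\eta$-regularized;
\item $\epsilon\in(0,1)$, and $\Gamma:=(\log(n/\epsilon))^{c_0\log(n/\epsilon)/\log n}$ for a sufficiently large absolute constant $c_0$.
\end{itemize}
Then all global minimizers of $L$ have the same scores $A_1X^*A_2^\top$ and the same values $A_3Y^*$, and the following hold.
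\begin{itemize}
\item {\bf Part 1.} Algorithm~\ref{alg:main} returns an $\epsilon$-solution with probability $1-1/\poly(n)$ in time
\[
O\big(\Gamma\cdot(\sN+d^2)+d^\omega\log n\big).
\]
\item {\bf Part 2.} With exact solvers, it does so deterministically in time $O(\Gamma\cdot(\sN+d^2)+\Tmat(n,d,d))$.
\item {\bf Part 3.} Iterating $\Phi$ from $(0,V_0)$ gives an $\epsilon$-solution deterministically in time
\[
O\big(\Tmat(n,d,n)\cdot\log(n/\epsilon)/\log n\big).
\]
In this part, as in \cite{gswy}, an exponential costs one operation.
\item {\bf Part 4.} Every $\epsilon$-solution satisfies $L(X,Y)\le\min L+O(\|W\|^2\epsilon^2)$. If $A_1,A_2,A_3$ have full column rank, it also satisfies
\[
\|X-X^*\|_F\le\frac{\epsilon}{\sigma_{\min}(A_1)\sigma_{\min}(A_2)},\qquad\|Y-Y^*\|_F\le\frac{\epsilon}{\sigma_{\min}(A_3)}.
\]
\end{itemize}
\end{theorem}

For $\epsilon=n^{-c}$ with fixed $c\ge1$ we have $\Gamma=(\log n)^{O(c)}$, which gives Theorem~\ref{thm:main_informal}. More generally, $\Gamma=n^{o(1)}$ whenever $\log(1/\epsilon)=o(\log^2n/\log\log n)$.

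\begin{proof}
Uniqueness is Part 4 of Lemma~\ref{lem:contract}.

{\bf Proof of Parts 1 and 2.} Build the solvers by Lemma~\ref{lem:solver}. This is the only step that may use randomness. By Lemmas~\ref{lem:series} and~\ref{lem:factored}, the output is an $\epsilon$-solution. Since $\ell$ and $\log(1/\xi)$ are $O(\log(n/\epsilon))$ and $T=O(\log(n/\epsilon)/\log n)$, the time in Lemma~\ref{lem:factored} is $O(\Gamma\cdot(\sN+d^2))$.

{\bf Proof of Part 3.} For large $n$, the map $\Phi$ is $n^{-1/3}$-Lipschitz on $\cB(2\rho_0)$. It fixes $u^*\in\cB(\rho_0)$. By induction, the $t$-th iterate lies within $\rho_0n^{-t/3}$ of $u^*$, and so stays in $\cB(2\rho_0)$. After $T$ steps the error is at most $\rho_0\epsilon/n\le\epsilon$. One step evaluates $G$ by Lemma~\ref{lem:gradient} and sets
\[
X=-H_1^\dagger A_1^\top G_SA_2H_2^\dagger,\qquad Y=H_3^\dagger A_3^\top(JB-G_V).
\]
Since $d\le n$, each step and the preprocessing cost $O(\Tmat(n,d,n))$.

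{\bf Proof of Part 4.} By Lemma~\ref{lem:lipG}, $\nabla F=\nabla Q+G$ is Lipschitz on $\cB(\rho_0+1)$ with constant $\|W\|^2+1+O(\Delta/\sqrt n)$. This is $O(\|W\|^2)$ because $1\le\Delta\le w^2/\eta$. As $\nabla F(u^*)$ is orthogonal to $\cU$, the bound on the loss follows. The other two bounds are immediate from Definition~\ref{def:attention}.
\end{proof}

\section{Lower Bounds}\label{sec:hard}

Section~\ref{sub:ls} reduces least squares to our problem. Section~\ref{sub:subspace} encodes a formula as a subspace, and Section~\ref{sub:nphard} uses this subspace to prove hardness below the threshold.

\subsection{Reduction from Linear Regression}\label{sub:ls}

\begin{lemma}\label{lem:ls}
Let $n$ be large, $A\in\R^{n\times d}$, $b\in\R^n$ with $\|b\|_2=\sqrt n$, and $\epsilon\in(0,1)$. With $O(nd)$ operations and an $\epsilon$-solution of one $\frac12$-regularized instance, we can find $x$ with $\|Ax-AA^\dagger b\|_2=O(\epsilon)$.
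\end{lemma}
\begin{proof}
After applying a Householder reflection to $A$ and $b$, we may assume $b=\one$. Take $A_1=A_2=0$, $A_3=A$, $B=\one\mathbf e_1^\top$ and $W=I$, so that $w=\Delta=1$. Let $v^*$ be the first column of $A_3Y^*$, and let $a^*$ be its mean. Stationarity gives $v^*=(1-a^*)AA^\dagger\one$. Averaging yields $1-a^*=1/(1+\one^\top AA^\dagger\one/n)\in[\frac12,1]$.

Let $y$ be the first column of $Y$ in an $\epsilon$-solution, and let $a$ be the mean of $Ay$. Then $\|Ay-v^*\|_2\le\epsilon$, $|a-a^*|\le\epsilon/\sqrt n$ and $\|v^*\|_2\le\sqrt n$. So $x:=y/(1-a)$ has the required property.
\end{proof}

\subsection{Encoding a Formula as a Subspace}\label{sub:subspace}

In 1-in-3-SAT, a clause is a triple of literals, and it is satisfied when exactly one of them is true \cite{s78}.

\begin{fact}[Consequence of the PCP theorem \cite{as98,alm98}]\label{fac:pcp}
There is a constant $\gamma\in(0,1)$ for which the following is NP-hard. Given a 1-in-3-SAT formula with $m$ clauses, decide whether it is satisfiable or every assignment violates at least $\gamma m$ clauses.
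\end{fact}

The PCP theorem gives this statement for 3-SAT. The standard replacement of $a\vee b\vee c$ by $(\neg a,y_1,y_2)$, $(b,y_2,y_3)$, $(\neg c,y_3,y_4)$, with fresh variables $y_j$, transfers it to 1-in-3-SAT and loses a factor $3$ in $\gamma$.

Given a formula, introduce a real number $t$ and a real number $x_\lambda$ for each literal $\lambda$. Impose the homogeneous linear constraints
\[
x_\lambda+x_{\neg\lambda}=t\ \text{ for each literal }\lambda,\qquad x_{\lambda_1}+x_{\lambda_2}+x_{\lambda_3}=t\ \text{ for each clause }(\lambda_1,\lambda_2,\lambda_3).
\]
The \emph{block} of a clause consists of the six numbers $x_{\lambda_j},x_{\neg\lambda_j}$ for $j=1,2,3$. Let $\mathcal Y\subseteq\R^{6m}$ be the set of vectors obtained by concatenating the blocks of a solution. It is a subspace of dimension at most $3m+1$, and a rational basis can be computed in polynomial time.

\begin{lemma}\label{lem:subspace}
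Suppose that
\begin{itemize}
\item $0<\tau\le\gamma/19200$ and $\theta\in[1-2\tau,1]$;
\item $\psi(a):=1-\theta a^2$ for $a>1$, and $\psi(a):=-\theta a^2$ for $a\le1$.
\end{itemize}
Then:
\begin{itemize}
\item {\bf Part 1.} If the formula is satisfiable, $\mathcal Y$ contains a $0/1$ vector with exactly $3m$ ones.
\item {\bf Part 2.} If every assignment violates at least $\gamma m$ clauses, then $\sum_i\psi(y_i)\le0$ for all $y\in\mathcal Y$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Take $t=1$, and let $x_\lambda$ be the truth value of $\lambda$ in a satisfying assignment.

{\bf Proof of Part 2.} We always have $\psi(a)\le2\tau$. If $a$ is at distance more than $\frac1{20}$ from $\{0,1\}$, then $\psi(a)\le-\frac1{800}$. Indeed, $\psi(a)\le-\theta/400$ when $a\le1$, and $\psi(a)\le1-1.1\theta$ when $a>1$.

Call a block \emph{clean} if all its entries are within $\frac1{20}$ of $\{0,1\}$. A clean block contributes at most $12\tau$ to the sum. Any other block contributes at most $10\tau-\frac1{800}\le-\frac1{1600}$. We may therefore assume that some block is clean.

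In a clean block, round each $x_\lambda$ to $\wh x_\lambda\in\{0,1\}$. The three integers $\wh x_{\lambda_j}+\wh x_{\neg\lambda_j}$ and the integer $\sum_j\wh x_{\lambda_j}$ are all within $\frac3{20}$ of $t$. So they all equal the integer $\wh t$ nearest to $t$, which is the same for every block. Clearly $\wh t\in\{0,1,2\}$. The value $\wh t=2$ is impossible, since it would force $\sum_j\wh x_{\lambda_j}=3$.

If $\wh t=0$, every entry of a clean block is at most $\frac1{20}$. Then every block contributes at most $0$.

If $\wh t=1$, set a variable to true when its number $x_\lambda$ exceeds $\frac12$. In a clean block, $\lambda_j$ is then true exactly when $\wh x_{\lambda_j}=1$, so the clause is satisfied. Hence at least $\gamma m$ blocks are not clean, and the sum is at most $m(12\tau-\gamma/1600)\le0$.
\end{proof}

\subsection{Hardness Below the Threshold}\label{sub:nphard}

\begin{theorem}\label{thm:hard}
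For every $\eta\in(0,1)$ there is $c>0$ such that it is NP-hard to distinguish
\[
\min L\le(1-2c)\cdot\tfrac12n\Delta^2\qquad\text{from}\qquad\min L\ge(1-c)\cdot\tfrac12n\Delta^2 .
\]
This holds for rational instances in which
\begin{itemize}
\item $W=wI$, with $w\ge(2-\eta)\Delta/\ln n$ and $w^2\ge\Delta$;
\item every entry of $B$ is $1$, and $\|A_1\|,\|A_2\|,\|A_3\|\le1$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Construction.} Take a formula from Fact~\ref{fac:pcp}, with $m$ sufficiently large. Fix a rational $\tau$ with $0<\tau\le\min\{\eta/4,\gamma/19200\}$, and put
\[
d:=m^2,\qquad n:=6m\cdot d^{\lceil8/\tau\rceil},\qquad h:=\tfrac12\ln n .
\]
Every row of $B$ is the all-ones vector $b\in\R^d$, so $\Delta=m$. To form $A_1$, take a basis matrix of $\mathcal Y$, repeat each row $d^{\lceil8/\tau\rceil}$ times, pad with zero columns, and scale so that $\|A_1\|\le1$. Let $A_2=A_3$ have a $1$ in position $(1,1)$ and zeros elsewhere. Choose a rational $w$ such that
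\[
\theta:=w^2h^2/\Delta^2\in[1-2\tau,1-\tau].
\]
All of this takes polynomial time. We have $w\ge2(1-2\tau)\Delta/\ln n\ge(2-\eta)\Delta/\ln n$. Also $w=\Theta(m/\log m)$, so $\Delta\le w^2\le d\le n^{\tau/8}$ for large $m$.

The points of $\cU$ are the pairs $S=h\,y\mathbf e_1^\top$, $V=\mathbf e_1v^\top$, where $y$ lies in the column space of $A_1$ and $v\in\R^d$. Row $i$ gives the first key the attention weight $\pi(y_i)$, where $\pi(a):=n^{a/2}/(n^{a/2}+n-1)$ is increasing. Hence
\begin{equation}\label{eq:hardloss}
2F(S,V)=\sum_{i=1}^n\|\pi(y_i)v-b\|_2^2+\theta\Delta^2\|y\|_2^2+w^2\|v\|_2^2 .
\end{equation}

{\bf Satisfiable formulas.} Let $a:=1+\tau/4$. By Lemma~\ref{lem:subspace}, we can choose $y$ with half of its entries equal to $a$ and the rest equal to $0$. Take $v:=b/\pi(a)$, and note that $\pi(a)\ge\frac12n^{-1/2+\tau/8}$. Rows with $y_i=a$ have residual $0$. The other rows have residual of norm at most $\Delta$, because $0\le\pi(0)\le\pi(a)$. Therefore
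\[
\frac{2F(S,V)}{n\Delta^2}\le\frac12+\frac{\theta a^2}2+4w^2n^{-\tau/4}\le1-\frac\tau4+4n^{-\tau/8}\le1-\frac\tau5 .
\]
The first step uses Eq.~\eqref{eq:hardloss}, the second uses $(1-\tau)(1+\tau/4)^2\le1-\tau/2$ and $w^2\le n^{\tau/8}$, and the third holds for large $m$.

{\bf Formulas far from satisfiable.} Let $(S,V)$ be a minimizer. Since $2F(S,V)\le2F(0,0)=n\Delta^2$, we have $\|v\|_2\le\sqrt n\Delta/w$. If $y_i\le1$, then $\pi(y_i)\le n^{-1/2}$, so $\|\pi(y_i)v-b\|_2^2\ge\Delta^2(1-2/w)$. Therefore
\[
\frac{2F(S,V)}{\Delta^2}\ge|\{i:y_i\le1\}|-\frac{2n}w+\theta\|y\|_2^2=n-\frac{2n}w-\sum_{i=1}^n\psi(y_i)\ge n\Big(1-\frac2w\Big).
\]
The first step uses Eq.~\eqref{eq:hardloss}, the second is the definition of $\psi$, and the third applies Part 2 of Lemma~\ref{lem:subspace} to each repeated copy of $\mathcal Y$. For large $m$ we have $2/w\le\tau/10$. The theorem follows with $c:=\tau/10$.
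\end{proof}

The contrast between Theorems~\ref{thm:main} and~\ref{thm:hard} does not come from the use of real arithmetic in the former. On an $\eta$-regularized instance, $Q(u^*)\ge Q(0,V_0)$ by Lemma~\ref{lem:fixed}. The function $F-Q$ vanishes at $(0,V_0)$, and its gradient has norm $O(\Delta)$ on $\cB(\rho_0)$ by Lemma~\ref{lem:lipG}. Hence $0\le F(0,V_0)-\min L=O(\Delta)$. For rational inputs, $F(0,V_0)$ can be computed with polynomially many bit operations. So the gap problem of Theorem~\ref{thm:hard} is in P with the constant $2+\eta$, and NP-hard with the constant $2-\eta$.

\end{document}
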